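# Beyond OMP-Net: An $s^{3/2}$ measurement threshold for trained greedy networks of finite resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—OMP-Net unrolls $s$ iterations of weighted Orthogonal Matching Pursuit (OMP) and learns the weights from data. We ask how many measurements $m$ such a network needs when the matrix is fixed and the data distribution is arbitrary. We consider noiseless, real, $s$-sparse signals whose nonzero entries have comparable magnitudes, and Gaussian-like matrices with $N\ge s^3$ columns. Up to factors logarithmic in $N$, we prove three results. With shared positive diagonal weights, some distributions still require $m\approx s^2$, as for untrained OMP. A network that extrapolates its early estimate needs only $m\approx s^{3/2}$, for every distribution. The exponent $3/2$ is optimal among all $s$-layer networks with history-dependent affine scores that select at inverse-polylogarithmic resolution, either by softmax sampling or by an inexact argmax. For these networks, and $m$ below $s^2$ by a polylogarithmic factor, the best failure probability on the hardest distribution is $\min\{1,s^3/m^2\}$ up to logarithms.**

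***Index Terms*—Algorithm unrolling, OMP, greedy networks, lower bounds**

## I. Introduction

Algorithm unrolling turns an iterative solver into a network whose parameters can be fitted to data [1]. Mohammad-Taheri, Colbrook and Brugiapaglia [2], [3] applied it to weighted OMP by replacing argsort with softsort [4]; see [5] for another learned greedy method. Their OMP-Net is trained in [2] with $s$ layers and shared weights. It outperforms OMP when the supports concentrate on a small set of indices. The theory in [2], [3] shows that the soft iteration tracks the hard one, but does not say how much training can gain.

For untrained OMP, the answer depends on the order in which matrix and signal are chosen. If the signal is independent of a Gaussian matrix, $O(s\log N)$ measurements suffice for recovery in $s$ steps [6]. Recovery of all signals in $s$ steps fails at that rate [7], [8]. It holds under the sharp restricted isometry condition $\delta_{s+1}<1/\sqrt{s+1}$ [9], which Gaussian matrices meet with $O(s^2\log N)$ rows. Allowing $30s$ steps restores the rate $O(s\log N)$, at the cost of selecting false indices [10]. Results on the gains and limits of learned weights, such as [11], [12], concern thresholding iterations.

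Training calls for a third order. The matrix is fixed first, then comes an arbitrary data distribution, and the network is chosen last. A signal that defeats one network proves nothing here, since another network may handle it. We need a single distribution that defeats all of them. To our knowledge, this problem has not been studied for greedy networks.

For the matrices and signals of Section II, and ignoring logarithms, our contributions are the following:

- We construct an $s$-layer network that fails with probability at most $s^3/m^2$, for any given distribution. Its first layers are weighted OMP, and the others use one extrapolated residual.
- We construct a distribution on which every $s$-layer network with affine scores and inverse-polylogarithmic resolution fails with probability at least $\min\{1,s^3/m^2\}$, when $m\ll s^2$.
- We show that shared positive diagonal weights do not improve on the exponent $2$ of untrained OMP, even with an exact argmax.

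## II. Background

We observe $y=Ax$, where $A\in\mathbb R^{m\times N}$ has unit-norm columns $a_j$. Throughout, $s\ge2$, $m\le s^2$, $N\ge s^3$ and $\lambda=\log N$. Norms are Euclidean or spectral.

### A. Matrices and signals

Let $\delta_t$ be the restricted isometry constant of order $t$. We assume that, for a constant $K\ge1$,

$$\delta_t\le K\sqrt{t\lambda/m}\le \tfrac12\quad(1\le t\le4s),\qquad \Big\|\frac mN AA^\top-I\Big\|\le\frac{\sqrt m}{s}.\tag{1}$$

For large $s$ and $m\ge Cs\lambda$, the column-normalized Gaussian matrices used in [2] satisfy (1) with high probability and an absolute $K$ [13, Theorems 5.39 and 5.65].

We repeatedly use three consequences of (1). First, $m\ge16s\lambda$. Second, $\|A_J\|^2\le3/2$ for $|J|\le4s$. Third, $\|A_J^\top A_{J'}\|\le\delta_{|J|+|J'|}$ for disjoint $J,J'$. Since $A$ is injective on $s$-sparse vectors, no failure below is due to a lack of information.

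Fix $R\ge2$. The class $\mathcal X_R$ consists of the vectors with exactly $s$ nonzero entries, all of magnitude in $[1,R]$. The letters $c,C$ denote positive constants depending only on $K$ and $R$.

### B. Greedy networks

Each of the $s$ layers of a *greedy network* produces an outcome $o=(j,\pm)$ and thereby selects the index $j$. The history of earlier outcomes determines a nonempty set of allowed outcomes and, for each of them, an affine score

$$f_o(y)=\langle g_o,y\rangle+b_o.$$

The dependence on $A$, on the layer and on the history is arbitrary. The output is the least-squares fit on the selected indices. Thus the network *succeeds* on $x\in\mathcal X_R$ exactly when it selects all $s$ indices of the support.

Weighted OMP has the scores $\pm\big(WA^\top(y-Ax^{(n)})\big)_j$. Given the history, the least-squares iterate $x^{(n)}$ is linear in $y$. Our model therefore includes full, layer-dependent weight matrices $W$, as well as skip connections.

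### C. Selection at finite resolution

The first row of softsort is a softmax at temperature $\tau$, so it separates two scores only when they differ by more than about $\tau$. We consider two ways of selecting an index at resolution $\tau\in(0,1]$.

- **Soft mode.** Scores are normalized so that $\|g_o\|\le1$, and outcome $o$ is drawn with probability proportional to $e^{f_o(y)/\tau}$. Randomized selection of this kind appears in [14].
- **Hard mode.** The vectors $g_o$ are unrestricted. An outcome $o$ is *admissible* if
$$f_{o'}(y)-f_o(y)\le\tau\|g_{o'}-g_o\|\quad\text{for all allowed }o'.$$
The network fails on $x$ if some run of admissible outcomes fails.

In hard mode, a comparison may go either way when moving $y$ by $\tau$ could reverse it. This is an additive counterpart of weak greedy selection [15].

## III. Main results

### A. A network with an extrapolated residual

Choose $\rho\in(0,1)$, an integer $t\le s$, and disjoint *windows* $B,B'\subset[N]$. The network has two stages.

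1. Layers $1,\dots,t$ perform weighted OMP with the shared weights $W=\operatorname{diag}\big(\mathbb 1_B+\frac1{4R}\mathbb 1_{B'}\big)$.
2. The remaining layers allow only unselected indices and use the scores
$$\pm\tfrac12\langle a_j,q\rangle,\qquad q=y-\rho^{-1}A\,(x^{(t)})_B.\tag{2}$$

If $B$ is a random set of density $\rho$, the first stage collects a random sample of the support. The second stage uses it to estimate the interference caused by the whole support. Random windows were used to accelerate greedy selection in [16]. Estimating sums from an exhaustively resolved sample is an idea familiar from [17].

*Theorem 1 (Extrapolation achieves the exponent $3/2$):* Assume (1). For every distribution $\mu$ on $\mathcal X_R$, some greedy network fails on $x\sim\mu$ with probability at most

$$C\,\frac{s^3\lambda^3}{m^2}.$$

This holds in hard mode for $\tau\le1/(16R)$ and in soft mode for $\tau\le1/(32R\lambda)$. Whenever the bound is below one, the network can be taken of the form above.

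The proof draws the windows at random. It establishes that good parameters exist and makes no claim about gradient descent.

### B. Limits of training

*Theorem 2 (A hard distribution for all greedy networks):* Assume (1) and let $0<\tau\le1$. Put $\beta=1/\tau$ in soft mode and $\beta=7\lambda/\tau$ in hard mode, and let

$$k=\Big\lfloor\frac{c\,s^2}{\beta^2m\lambda^4}\Big\rfloor .$$

There is a distribution on $\mathcal X_2$, depending only on $A$, $s$ and $k$, on which every greedy network fails with probability at least

$$\Big(1-\frac Cs\Big)\frac{k^2}{k^2+6s}.$$

The network may be chosen with full knowledge of the distribution, so the bound holds for every training procedure and sample size. For shared diagonal weights, the obstruction is stronger.

*Proposition 3 (Shared weights keep the exponent $2$):* Assume (1) and $m\ge Cs\lambda^2$. There is a distribution on $\mathcal X_2$ such that, for every $w\in(0,\infty)^N$, $s$ steps of weighted OMP with $W=\operatorname{diag}(w)$ and exact argmax succeed with probability at most

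$$C\exp\big(-cs/\sqrt{m\lambda^5}\big)+C/s .$$

*Remark 1:* Let $N$ be polynomial in $s$ and $m=s^\gamma$ with $1<\gamma<2$. Let $\tau$ be as in Theorem 1, with $1/\tau$ at most polylogarithmic in $s$. On the hardest distribution, the failure probability of the best network tends to $0$ if $\gamma>3/2$ and to $1$ if $\gamma<3/2$. With shared positive diagonal weights, it tends to $1$ for every $\gamma<2$.

*Remark 2:* The exponent has a simple explanation. An $s$-sparse signal can make about $s^2/m$ indices outside its support look like support indices. A network needs about $s^2/m$ correct selections before it can recognize these *decoys*. Until then, each selection hits a decoy with probability about $s/m$.

*Remark 3:* If $\|g_o\|\le1$ and the winning score always leads by more than $2\tau$, the exact run is the only admissible one. Theorem 2 therefore also limits the probability that an exact-argmax network succeeds with such gaps. Gaps are the hypothesis under which Soft-OMP is shown to track OMP in [2], [3]. We make no claim about Soft-OMP, which averages columns, outside that regime.

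## IV. Proofs

### A. Proof of Theorem 1

Put $\xi=s^3\lambda^3/m^2\ge1/N$. Take $\rho=C_1s\lambda^2/m$ with $C_1$ large, and $t=\lceil2\rho s\rceil$. We may assume that $\xi$ is below a small constant chosen after $C_1$, since otherwise the claim is trivial. Then $\rho\le1/4$, $\rho s\ge C_1\lambda^2$ and $t\le3\rho s$. By (1),

$$\frac{\delta_{t+1}}\rho\le\frac{2K}{\sqrt{C_1\lambda}}\le\frac18,\qquad \delta_{t+1}\sqrt t\le4KC_1\xi^{3/4}.\tag{3}$$

All first-stage vectors $g_o$ have norm at most one. In the second stage, let $S$ be the set selected in the first $t$ layers. For $j\notin S$,

$$2\|g_o\|\le1+\rho^{-1}\|A_S(A_S^\top A_S)^{-1}\|\,\|A_S^\top a_j\|\le2 .$$

**Random windows.** Independently place each index in $B$ with probability $\rho$, in $B'$ with probability $3\rho$, and otherwise in neither. Fix $x\in\mathcal X_R$ with support $T$. Write $\Omega=B\cup B'$, $\nu=A^\top y-x$ and $\zeta=1/(32R)$. We claim that the following hold with probability at least $1-C\xi$:

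(a) $|T\cap B|\le t\le|T\cap\Omega|$.

(b) $\|\nu_{T\cap\Omega}\|\le\zeta$, and $|\nu_j|\le\zeta$ for all $j\in\Omega$.

(c) $|Z_j|\le1/8$ for all $j$, where $Z_j=\sum_{i\in T\setminus\{j\}}\langle a_j,a_i\rangle x_i\,(1-\rho^{-1}\mathbb 1_{i\in B})$.

By Chernoff's bound, (a) fails with probability at most $1/N$.

For (b), every $J$ with $|J|\le s$ satisfies

$$\|\nu_J\|^2\le M:=\delta_{2s}^2R^2s\le Cs^2\lambda/m .$$

Since $M/\zeta^2<s$ for small $\xi$, at most $M/\zeta^2$ indices have $|\nu_j|>\zeta$. A union bound over these, together with Markov's inequality for $\|\nu_{T\cap\Omega}\|^2$, bounds the failure probability by $8\rho M/\zeta^2\le C\xi$.

For (c), the summands of $Z_j$ are independent and centered. They are bounded by $R\delta_2/\rho\le2KR/(C_1\lambda)$, and their total variance is at most $sR^2\delta_2^2/\rho\le2K^2R^2/(C_1\lambda)$. Bernstein's inequality and a union bound give failure probability at most $1/N$.

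Assume (a)–(c), and suppose that every layer chooses a score within $1/(8R)$ of the maximum.

**First stage.** Let $S\subset T\cap\Omega$ with $|S|\le t$, and let $\hat x$ be the least-squares fit on $S$. Then

$$\hat x-x_S=(A_S^\top A_S)^{-1}\big(\nu_S-(A_S^\top A_S-I)x_S\big),$$

so (b) and (3) give $\|\hat x-x_S\|\le1$. For $j\notin S$, it follows that $|\langle a_j,A\hat x\rangle|\le2R\delta_{t+1}\sqrt t\le\zeta$. Hence $\langle a_j,y-A\hat x\rangle$ is within $2\zeta$ of $x_j$ for $j\in\Omega\setminus S$. The absolute weighted scores are therefore:

- at least $15/16$ on $(T\cap B)\setminus S$;
- between $15/(64R)$ and $17/64$ on $(T\cap B')\setminus S$;
- at most $1/(16R)$ elsewhere.

Both gaps exceed $1/(8R)$. By induction and (a), the first $t$ layers select a set $S$ of size $t$ with $T\cap B\subset S\subset T\cap\Omega$.

**Second stage.** For $j\notin S$,

$$\langle a_j,q\rangle-x_j=Z_j-\rho^{-1}\big\langle a_j,A(x^{(t)}-x)_{S\cap B}\big\rangle .$$

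By (c), (3) and $\|x^{(t)}-x_S\|\le1$, this has magnitude at most $1/4$. Unselected support indices thus have absolute score at least $3/8$, and all other allowed indices at most $1/8$. The remaining layers select exactly $T\setminus S$.

In hard mode, admissible scores are within $2\tau\le1/(8R)$ of the maximum. In soft mode, the probability that some layer falls further below the maximum is at most $2Ns\,e^{-1/(8R\tau)}\le1/N$. So each fixed $x$ fails with probability at most $C\xi$ over the windows and the draws. Averaging over $\mu$ gives one choice of windows with the same bound. ∎

### B. Signals with decoys

Correlating a signal with a column outside its support is the classical way to mislead OMP [7], [8]. We hide many such columns among the true ones.

Let $1\le k\le s$ and $n=s+k$, and put

$$\eta=\sqrt m/s,\qquad\kappa=\eta\lambda\sqrt k .$$

In both applications, $\kappa$ is below a small constant. Draw independent uniform signed columns $u_r=\varepsilon_ra_{i_r}$, one for each *slot* $r\in[n]$. Independently, draw a uniform $k$-subset $\Xi\subset[n]$. Slots in $\Xi$ are *decoys* and the others are *true*. Call $\theta=((i_r,\varepsilon_r)_r,\Xi)$ a *configuration*. For $\alpha\in\{1,2\}$, set

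$$b=\sum_{r\in\Xi}u_r,\qquad x=\frac32\sum_{r\notin\Xi}\Big(1+\alpha\frac ms\langle u_r,b\rangle\Big)\varepsilon_re_{i_r}.\tag{4}$$

A configuration is *valid* if its indices $i_r$ are distinct and $\alpha\frac ms|\langle u_r,b\rangle|\le1/3$ for all true $r$. Then $x\in\mathcal X_2$. Our hard distribution is the law of $x$ conditioned on validity.

A configuration is *typical* if its indices are distinct and

$$\frac ms\Big|\Big\langle a_i,\sum_{r\in\Xi,\ i_r\ne i}u_r\Big\rangle\Big|\le 4K\kappa\quad\text{for all }i\in[N].\tag{5}$$

Indices collide with probability at most $n^2/(2N)\le2/s$. Hoeffding's inequality over the signs, at level $\delta_2\sqrt{6k\lambda}$, shows that (5) fails with probability at most $2/N^2$. Typical configurations are valid when $\kappa$ is small.

The error made when the true slots imitate $u_r$ is

$$d_r=\frac ms\sum_{p\notin\Xi,\ p\ne r}\langle u_p,u_r\rangle u_p-u_r .$$

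This vector is not short. However, a family of tests fixed in advance barely detects it.

*Lemma 4:* Assume $k\lambda\le s/10$. Let $\mathcal G$ be a fixed set of at most $N^{6k}$ vectors of norm at most one. With probability at least $1-C/s$, the configuration is typical and

$$\sum_{r\in J}\langle g,d_r\rangle^2\le C\kappa^2\qquad\text{for all }g\in\mathcal G\text{ and all }J\subset[n]\text{ with }|J|\le k.\tag{6}$$

*Proof:* Condition on $\Xi$. Fix $g\in\mathcal G$, a set $I\subset[N]$ with $|I|\le k$, and a unit vector $z$ supported on $I$. Put $v=Az$ and $\varphi(i)=\frac ms\langle g,a_i\rangle\langle a_i,v\rangle$. We first show that

$$\Big|\sum_{p\notin\Xi,\ i_p\notin I}\varphi(i_p)-\langle g,v\rangle\Big|\le C\kappa.\tag{7}$$

Among the indices outside $I$, let $H$ consist of the $s$ with largest $|\langle g,a_i\rangle|$ together with the $s$ with largest $|\langle v,a_i\rangle|$. For $i\notin H\cup I$, (1) gives

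$$|\langle g,a_i\rangle|\le\sqrt{2/s},\qquad|\langle v,a_i\rangle|\le\delta_{2s}/\sqrt s,$$

and hence $|\varphi(i)|\le2K\eta\sqrt{\lambda/s}$. By Hoeffding's inequality, the part of the sum with $i_p\notin H\cup I$ is within $C\kappa$ of its mean, except with probability $N^{-20k}$. That mean is

$$\frac mN\langle A^\top g,A^\top v\rangle-\frac mN\langle A_{H\cup I}^\top g,A_{H\cup I}^\top v\rangle .$$

By (1) and $m/N\le\eta$, it is within $C\eta$ of $\langle g,v\rangle$.

Let $D=\lceil20k\lambda\rceil$. The probability that at least $D$ true slots land in $H$ is at most $(2s^2/N)^D/D!\le N^{-20k}$. If fewer do, and the indices are distinct, Cauchy–Schwarz bounds their contribution by $C\frac ms\delta_{D+k}\le C\kappa$.

Now take a union bound over $g$, over $I$, and over a $1/2$-net of at most $5^k$ vectors $z$. There are at most $N^{9k}$ choices. The expression in (7) is linear in $z$, so the bound extends from the net to all unit $z$, with $C$ doubled.

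Finally, let $v=\sum_{r\in J}z_ru_r$ with $\|z\|=1$, and take $I=\{i_r:r\in J\}$. Then $\sum_{r\in J}z_r\langle g,d_r\rangle$ equals the expression inside (7) plus

$$\frac ms\sum_{p\in J\setminus\Xi}\langle g,u_p\rangle\big(\langle u_p,v\rangle-z_p\big).$$

This last term has magnitude at most $C\frac ms\delta_k\le C\kappa$. Taking the supremum over $z$ proves (6). ∎

### C. Proof of Theorem 2

We may assume $k\ge1$. Use (4) with $\alpha=1$. The choice of $k$ gives

$$\beta\kappa\le\sqrt c/\lambda,\qquad k\le cs/\lambda^5.\tag{8}$$

In particular, $s$ is large when $c$ is small. We show that exchanging a selected true slot with a decoy usually changes the probability of the run by only a constant factor.

**Step 1: A common form for the two modes.** Call a network *smooth* if each layer draws an allowed outcome $o$ with probability proportional to

$$\psi_o(y)=\Big(\sum_i\exp\big(\beta\langle g_{o,i},y\rangle+b_{o,i}\big)\Big)^{-1},$$

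where the sum has at most $2N$ terms and $\|g_{o,i}\|\le1$. Soft mode is the case of one term.

In hard mode, first discard any outcome for which another has the same $g_o$ and a larger $b_o$. Such an outcome is never admissible. For the others, set

$$\psi_o(y)=\Big(1+\sum_{o':\,g_{o'}\ne g_o}\exp\frac{\beta\,(f_{o'}(y)-f_o(y))}{\|g_{o'}-g_o\|}\Big)^{-1}.$$

An exact maximizer has $\psi_o\ge1/(2N)$, while an inadmissible outcome has $\psi_o\le e^{-\beta\tau}=N^{-7}$. This smooth network therefore follows an admissible run except with probability $4sN^{-5}\le N^{-4}$. The claimed bound absorbs that loss, because $k^2/(k^2+6s)\ge1/(7s)$. It suffices to treat smooth networks.

Let $\mathcal G$ contain all vectors $g_{o,i}$ from all histories of length less than $k$. Then $|\mathcal G|\le(2N)^{k+2}\le N^{6k}$. Call a configuration *good* if it satisfies the conclusion of Lemma 4.

**Step 2: Exchanging two slots.** Fix a good $\theta$, a true slot $r$ and a decoy $r'$. Let $\theta^{r,r'}$ be the configuration with decoy set $\Xi\cup\{r\}\setminus\{r'\}$, and let $\Delta^{r,r'}$ be the resulting change in $y$. With $b_0=b-u_{r'}$, expanding (4) gives

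$$\tfrac23\Delta^{r,r'}=d_r-d_{r'}+\frac ms\langle u_{r'},b_0+u_r\rangle u_{r'}-\frac ms\langle u_r,b_0\rangle u_r .$$

By (5) and $\frac ms\delta_2\le C\kappa$, the last two coefficients are at most $C\kappa$ in magnitude. The same estimates show that $\theta^{r,r'}$ is valid. By (6) and (1), for every $g\in\mathcal G$ and every set $J$ of $k$ true slots,

$$|\langle g,\Delta^{r,r'}\rangle|\le C\kappa,\qquad\sum_{r\in J}\sum_{r'\in\Xi}\langle g,\Delta^{r,r'}\rangle^2\le Ck\kappa^2.\tag{9}$$

**Step 3: Comparing the runs.** Let $P$ and $P'$ be the laws of the first $k$ outcomes under $\theta$ and $\theta^{r,r'}$. Write $\mathbb E_l$ for expectation under $P$ given the first $l-1$ outcomes. Define

$$X_l=\log\frac{\psi_{o_l}(y+\Delta^{r,r'})}{\psi_{o_l}(y)}=-\log\sum_i\pi_i\,e^{\beta\langle g_{o_l,i},\Delta^{r,r'}\rangle}.$$

The probability vector $\pi$ depends on $y$ and the outcomes, but not on $(r,r')$. By (8) and (9), every exponent has magnitude at most $C\beta\kappa\le1$. Consequently,

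$$|X_l|\le C\beta\kappa,\qquad X_l^2\le4\beta^2\sum_i\pi_i\langle g_{o_l,i},\Delta^{r,r'}\rangle^2.\tag{10}$$

Let $M_l=\sum_{h\le l}(X_h-\mathbb E_hX_h)$ and $V^{r,r'}=\sum_{h\le k}\mathbb E_hX_h^2$. Since $e^X\le1+X+X^2$ for $|X|\le1$,

$$\log\frac{P'(o_1,\dots,o_l)}{P(o_1,\dots,o_l)}=\sum_{h\le l}\big(X_h-\log\mathbb E_he^{X_h}\big)\ge M_l-V^{r,r'}.\tag{11}$$

By (9) and (10), along every run and for every set $J$ of $k$ true slots,

$$\sum_{r\in J}\sum_{r'\in\Xi}V^{r,r'}\le C_2\beta^2\kappa^2k^2$$

for a constant $C_2$. At least half of these $k^2$ pairs therefore have $V^{r,r'}\le v_0:=2C_2\beta^2\kappa^2$, and $v_0\le1/2$ by (8).

We use Freedman's inequality [18]. For a martingale started at zero with increments bounded by $L$, the probability of reaching $a>0$ while the predictable quadratic variation is at most $v_0$ is at most $\exp\big(-a^2/(2La+2v_0)\big)$. Apply it to $-M_l$ with $a=1/2$. By (8) and (10), for small $c$,

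$$P\big(V^{r,r'}\le v_0\text{ and }\min_lM_l<-\tfrac12\big)\le N^{-3}.$$

There are $sk\le N$ pairs in total. Outside an event of probability $N^{-2}$, (11) thus gives

$$P'(\omega)\ge P(\omega)/e\tag{12}$$

for every pair with $V^{r,r'}\le v_0$ and every prefix $\omega$ of the first $k$ outcomes.

**Step 4: Counting.** Consider the triples $(\theta,\omega,r')$ with the following properties:

- $\theta$ is good and $r'\in\Xi$;
- $\omega$ is a sequence of at most $k$ outcomes that selects distinct support indices, the last belonging to slot $r$;
- (12) holds for the pair $(r,r')$ and the sequence $\omega$.

Give each triple the weight $\Pr(\theta)P(\omega)$. A successful run selects $k$ distinct true slots in its first $k$ layers. By Step 3, the total weight is therefore at least

$$\frac{k^2}2\big(\Pr(\text{good, success})-N^{-2}\big).$$

Map each triple to $(\theta^{r,r'},\omega)$. The new configuration is valid, and under it the last outcome of $\omega$ is the first false selection. Distinct images are thus disjoint failure events.

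Each image has at most $s$ preimages: $\omega$ determines $r$, and $r'$ is one of the $s$ true slots of the image. All configurations are equally likely. Hence (12) and Lemma 4 give

$$\Pr(\text{valid, failure})\ge\frac{k^2}{2es}\Big(\Pr(\text{valid, success})-\frac Cs\Big).$$

Divide by $\Pr(\text{valid})\ge1/2$. The failure probability $F$ under the hard distribution satisfies $F\ge\frac{k^2}{2es}(1-F-C/s)$. Solving for $F$ and using $2e<6$ proves the theorem. ∎

### D. Proof of Proposition 3

Use (4) with $\alpha=2$, and take

$$k=\lfloor c_1s^2/(m\lambda^2)\rfloor,\qquad\ell=\lfloor c_1\sqrt{m/\lambda}\rfloor,$$

with $c_1$ small. If $k=0$ or $\ell=0$, the claim is trivial after adjusting the constants. Otherwise $\kappa\le\sqrt{c_1}$.

Fix a slot $r$. Condition on $\Xi$, on the decoy columns and on $u_r$, assuming (5) and that these slots have distinct indices. Let $I$ be the set of those indices. Each other true slot $p$ contributes

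$$\langle u_r,u_p\rangle\Big(1+2\frac ms\langle u_p,b\rangle\Big)$$

to $\frac23\langle u_r,y\rangle$. Replace this term by zero when $i_p\in I$, which changes nothing for typical configurations.

The resulting terms are independent and bounded by $2\delta_2$. The first part of each has mean zero by sign symmetry. Using (1), $\|b\|\le\sqrt{2k}$ and (5), the mean of their sum is

$$2\langle u_r,b\rangle+O(\kappa)=2\cdot\mathbb 1_{r\in\Xi}+O(\kappa).$$

By Hoeffding's inequality, the sum deviates from its mean by at most $C\lambda\sqrt{s/m}$, except with probability $N^{-2}$. A true slot also contributes its own amplitude, which lies in $[1,2]$, to $\langle u_r,y\rangle$. With probability at least $1-C/s$, we therefore have

$$|\langle u_r,y\rangle|\le2.2\ \text{ for all true }r,\qquad\langle u_r,y\rangle\ge2.8\ \text{ for all decoys }r.$$

Suppose that fewer than $\ell$ indices have been selected, all in the support. The least-squares fit has norm at most $C\sqrt\ell$. It changes the correlation with any unselected column by at most $C\delta_\ell\sqrt\ell\le0.1$. So every decoy outscores every unselected true slot of equal or smaller weight.

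Order the $n$ slots by decreasing weight $w_{i_r}$, breaking ties by slot number. This order is independent of $\Xi$. Hence one of the first $\ell$ slots is a decoy, except with probability $(1-k/n)^\ell\le e^{-k\ell/(2s)}$. Fewer than $\ell$ true slots precede that decoy, so the first $\ell$ steps cannot all select new support indices.

Finally, $k\ell/s\ge cs/\sqrt{m\lambda^5}$, and conditioning on validity changes the bound by at most a constant factor. ∎

## V. Conclusion and extensions

We determined, up to logarithms, how far training can take an $s$-layer greedy network of inverse-polylogarithmic resolution on nearly flat signals and Gaussian-like matrices. On the hardest distribution, shared positive diagonal weights leave the measurement exponent at $2$. An extrapolated residual lowers it to $3/2$, and no choice of affine scores lowers it further.

Three questions remain open. The upper bound assumes a bounded dynamic range, and arbitrary magnitudes would seem to need windows at several scales. The lower bound weakens as $\tau\to0$, so it does not cover an exact argmax with unrestricted weights and vanishing gaps. We also do not know whether layer-dependent diagonal weights alone can improve on the exponent $2$.
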